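# PRESCRIBED LAVRENTIEV AND DUALITY GAPS IN CONSTRAINED LINEAR QUADRATIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Convex duality recovers the value function of a constrained, noncoercive linear quadratic problem on the relative interior of its domain. We ask what can happen on the boundary. The gap we consider is the least cost over $L^p$ controls minus the lower semicontinuous envelope of the value function. Among functions with values in $[0,1]\cup\{+\infty\}$, we characterize those that occur as gaps along a curve of initial states, jointly in the state and in $p\in[1,\infty]$. Three conditions are necessary. They are also sufficient for one time-invariant system with six states, two inputs and no control cost, in which only the state constraint, a smooth compact convex body, has to be chosen. In particular, the gap can be any nondecreasing function of $p$ with such values. The value function can also fail to be Borel, so that no dual problem with Borel data is exact on its whole domain.

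## 1. INTRODUCTION

This paper concerns the limits of duality for Linear Quadratic (LQ) problems with convex input and state constraints. Building on Rockafellar (1976), Hermosilla and Wolenski (2017) represent the value function of such a problem as the conjugate of the value function of an impulsive dual problem. Their formula holds on the relative interior of the domain, and everywhere if the system admits no impulses. More general convex Bolza problems are treated in Pennanen and Perkkiö (2014) and Hermosilla and Wolenski (2019).

One may hope to cover the boundary of the domain with a finer dual. In finite-dimensional conic programming this is always possible; see Borwein and Wolkowicz (1981); Ramana (1997); Liu and Pataki (2018). In control, gaps between a problem and its impulsive extension are known to occur, and normality conditions exclude them; see Motta et al. (2018); Fusco and Motta (2021); Motta et al. (2026). These results do not describe how the size of a gap can vary.

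A related issue is the Lavrentiev phenomenon, in which the infimum depends on the integrability required of the control. It is absent for autonomous Lagrangians that are bounded on bounded sets (Alberti and Serra Cassano, 1994). Autonomous examples outside that class appear in Cheng and Mizel (1996) and Cerf and Mariconda (2025). The closest earlier work we know is Foss (2003), where the infimum of a variational problem is prescribed as a function of the Sobolev exponent, within a particular class of continuous functions.

We treat both kinds of gap at once. Along any continuous curve of initial states, the gap satisfies one monotonicity condition and two measurability conditions (Proposition 2.1). Our main result (Theorem 2.1) says that, for functions with values in $[0,1]\cup\{+\infty\}$, there is no other restriction. The examples are time-invariant, satisfy the hypotheses of Hermosilla and Wolenski (2017), and have a single impulse direction. Their control cost is zero, and the initial states lie on the boundary of the state constraint.

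As a consequence, every bounded nondecreasing function of the exponent, continuous or not, is realized up to an additive constant by an autonomous, jointly convex, extended-valued Lagrangian (Corollary 2.1 and Remark 2.2). Moreover, no dual problem with Borel data can extend the conjugacy formula to the whole domain in general (Corollary 2.2). Non-Borel value functions are classical in dynamic programming with general Borel data (Blackwell, 1965; Bertsekas and Shreve, 1978). Here they arise from linear dynamics, a quadratic cost and closed convex constraints.

Section 2 sets up the problems and states the results. The state constraint is built in Section 3, and the proofs are given in Section 4. Section 5 lists some open questions.

1.1. **Notation, basic definitions, and preliminaries.** We write $a_+=\max\{a,0\}$ and $f_M(z)=\frac12\langle Mz,z\rangle$. The recession cone of a closed convex set $\mathbf U$ is $\mathbf U_\infty$. The biconjugate $f^{**}$ of a nonnegative convex function $f$ on $\mathbb R^n$ is its lower semicontinuous (lsc) envelope. Elements of $W^{2,p}$ on an interval are identified with their $C^1$ representatives. A *smooth body* is a compact convex set with $C^\infty$ boundary that contains $0$ in its interior.

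The interval $[1,\infty]$ is topologized by $p\mapsto1/p$, with $1/\infty=0$. A set is *$\sigma$-compact* if it is a countable union of compact sets. A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. We use the following facts (Kechris, 1995, Section 14).

**Lemma 1.1.** *In Polish spaces:*

- *Borel sets are analytic. Countable unions, countable intersections, and images and preimages under Borel maps preserve analytic sets.*
- *An analytic set with analytic complement is Borel.*
- *Some analytic subset of $[0,1]$ is not Borel.*

## 2. LQ PROBLEMS AND THEIR GAPS

The data are a horizon $T>0$, sets $\mathbf X\subseteq\mathbb R^n$ and $\mathbf U\subseteq\mathbb R^m$, and constant matrices $A,B,P,Q,R$. We take the initial time to be $0$. The assumptions are those of Hermosilla and Wolenski (2017).

**Hypothesis 1.** *The sets $\mathbf X,\mathbf U$ are nonempty, closed and convex. The matrices $P,Q,R$ are symmetric, with $P,Q\succ0$ and $R\succeq0$.*

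**Hypothesis 2.** *Some absolutely continuous solution of $\dot x\in Ax+B\mathbf U$ stays in $\operatorname{int}(\mathbf X)$ on $[0,T]$, and the following set has nonempty interior:*
$$\mathbf Y=\Big\{y \;\Big|\; \sup_{u\in\mathbf U}\,[\langle B^*y,u\rangle-f_R(u)]<+\infty\Big\}.$$

2.1. **LQ problem.** We keep track of the integrability of the control.

**Problem 2.1.** *Given $\xi\in\mathbb R^n$ and $p\in[1,\infty]$, minimize*
$$\int_0^T[f_P(x(t))+f_R(u(t))]\,dt+f_Q(x(T))\tag{1}$$
*over $u\in L^p$ and absolutely continuous $x$ such that*
$$x(0)=\xi,\qquad \dot x=Ax+Bu\ \text{ and }\ u\in\mathbf U\ \text{ a.e.},\qquad x(t)\in\mathbf X\ \ \forall t\in[0,T].$$

The infimum is denoted by $\vartheta_p(\xi)$, with $\inf\emptyset=+\infty$. The value function of Hermosilla and Wolenski (2017) is $\vartheta:=\vartheta_1$.

Their extended problem admits arcs of bounded variation with $x(0^-)=\xi$ and
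$$dx=(Ax+Bu)\,dt+B\pi\,d\mu,$$
where $\mu\ge0$ is a singular measure and $\pi\in L^1(d\mu)$ takes values in the *impulse cone* $\ker(R)\cap\mathbf U_\infty$. The state constraint is imposed on $\xi$, on $x(T^+)$ and on $(0,T)$, and the terminal cost is evaluated at $x(T^+)$. The value of this problem is $\vartheta^{\rm ext}(\xi)$.

2.2. **Gap functions.** A conjugate function that minorizes $\vartheta$ also minorizes $\vartheta^{**}$. We therefore call $\vartheta_p-\vartheta^{**}$ the *gap*. For $p=1$ it vanishes on the relative interior of $\operatorname{dom}(\vartheta)$. It is easy to make it positive at a boundary point.

*Example 2.1.* Let $\dot z=v$, $\dot v=u\ge0$, $\mathbf X=\{z\le1\}$, $T=1$, $P=I$, $R=0$ and $f_Q=\frac12(z^2+(v-2z)^2)$. From $\xi=(0,1)$ only $u=0$ is feasible, so $\vartheta(\xi)=5/3$. From $(-\varepsilon,1)$ the control $\varepsilon^{-1}\mathbf 1_{[1-\varepsilon,1]}$ is feasible, which gives $\vartheta^{**}(\xi)\le7/6$.

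*Remark 2.1.* Hermosilla and Wolenski (2017, Theorem 2.1) identify $\vartheta^{**}$ with $\vartheta^{\rm ext}$. This needs care when $B$ is not injective. In Example 2.1, add an input $\tilde u\ge u^2$ that enters neither the dynamics nor the cost. Then $B$ annihilates the impulse cone, and $\vartheta^{\rm ext}=\vartheta$ is not lsc. Our matrix $B$ will be injective, and we verify the identity directly at the points we use.

**Definition 2.1.** A function $G:[0,1]\times[1,\infty]\to[0,+\infty]$ is a *profile* if:

- (G1) $G(s,\cdot)$ is nondecreasing for every $s$;
- (G2) $\{s\mid G(s,1)<a\}$ is analytic for every $a\in\mathbb R$;
- (G3) $\{(s,p)\mid p>1,\ G(s,p)<a\}$ is $\sigma$-compact for every $a\in\mathbb R$.

**Proposition 2.1.** *Under Hypothesis 1, let $s\mapsto\xi_s$ be a continuous map from $[0,1]$ into $\operatorname{dom}(\vartheta^{**})$. Then $(s,p)\mapsto\vartheta_p(\xi_s)-\vartheta^{**}(\xi_s)$ is a profile.*

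2.3. **The model problem.** The state is $x=(w,z,v,c)\in\mathbb R^3\times\mathbb R\times\mathbb R\times\mathbb R$, and the data other than $\mathbf X$ are
$$\begin{gathered}\dot w=(-w_2,w_1,0),\qquad \dot z=v,\qquad \dot v=u_1,\qquad \dot c=u_2,\\ \mathbf U=[-1,+\infty)\times[-1,0],\qquad P=Q=I,\qquad R=0,\qquad T=2.\end{gathered}\tag{2}$$
For $s\in[0,1]$ and $t\in[0,2]$, put
$$w(s,t)=(\cos s\cos t,\ \cos s\sin t,\ \sin s),\qquad \xi_s=(w(s,0),1,0,2).\tag{3}$$
Here $\mathbf Y$ is a half-space and $x\equiv0$ is a trajectory, so Hypotheses 1 and 2 hold for every smooth body $\mathbf X$. The impulse cone is a single ray. If it were $\{0\}$, the gap would vanish for $p=1$ (Hermosilla and Wolenski, 2017, Corollary 2.1).

2.4. **Main results.** The main theorem is a converse to Proposition 2.1.

**Theorem 2.1.** *Consider the data (2) and (3). For a function $G:[0,1]\times[1,\infty]\to[0,1]\cup\{+\infty\}$, the following are equivalent.*

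1. *$G$ is a profile.*
2. *There is a smooth body $\mathbf X\subseteq\mathbb R^6$ for which each $\vartheta^{**}(\xi_s)$ is finite and*
$$\vartheta_p(\xi_s)=\vartheta^{**}(\xi_s)+G(s,p),\qquad\forall s\in[0,1],\ \forall p\in[1,\infty].$$

*The body can be chosen so that $\vartheta^{**}(\xi_s)=\vartheta^{\rm ext}(\xi_s)$ is a constant independent of $s$ and $G$.*

*Remark 2.2.* The bound $1$ is a normalization, since multiplying $P$ and $Q$ by a positive constant multiplies the gap by that constant. Some bound on the finite values is necessary, because (1) is bounded on feasible arcs when $\mathbf X$ is compact and $R=0$.

We derive Theorem 2.1 from the following statement, in which $\gamma$ is the threshold below which the coordinate $c$ cannot be driven.

**Theorem 2.2.** *There is a continuous, strictly increasing function $\Phi:[1,2]\to\mathbb R$, with $\Phi(2)-\Phi(1)\ge3/2$, that has the following property. Set $\Phi(3)=+\infty$. For every profile $\gamma$ with values in $[1,2)\cup\{3\}$, there is a smooth body $\mathbf X$ such that, for the data (2) and (3) and all $s,p$,*
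$$\vartheta_p(\xi_s)=\Phi(\gamma(s,p)),\qquad \vartheta^{**}(\xi_s)=\vartheta^{\rm ext}(\xi_s)=\Phi(1).$$

We single out two special cases of Theorem 2.1.

**Corollary 2.1.** *Let $g:[1,\infty]\to[0,1]\cup\{+\infty\}$ be nondecreasing. There is a convex lsc function $L:\mathbb R^6\times\mathbb R^6\to[0,+\infty]$ such that, for every $p\in[1,\infty]$,*
$$\inf\Big\{\int_0^2L(x,\dot x)\,dt+\tfrac12|x(2)|^2\ \Big|\ x\in W^{1,p},\ x(0)=\xi_0\Big\}=\Phi(1)+g(p).$$

**Corollary 2.2.** *For the data (2), there is a smooth body $\mathbf X$ with the following properties. The function $s\mapsto\vartheta(\xi_s)$ is finite and not Borel measurable. There is no Polish space $\mathcal Y$ with a Borel function $\mathcal D:\mathbb R^6\times\mathcal Y\to[-\infty,+\infty]$ such that*
$$\vartheta(\xi)=\sup_{y\in\mathcal Y}\mathcal D(\xi,y),\qquad\forall\xi\in\operatorname{dom}(\vartheta).\tag{4}$$

In (4), $\mathcal D$ need not be affine or continuous in $\xi$, and the supremum need not be attained. Borel constraints on $y$ are allowed through the value $-\infty$.

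## 3. FORMULATION AS A TIME-DEPENDENT OBSTACLE PROBLEM

Along an arc from $\xi_s$, the component $w$ equals $w(s,t)$. It stays on the unit sphere and records both $s$ and $t$. The next lemma uses this to turn constraints that depend on $(s,t)$ into one fixed convex set.

**Lemma 3.1.** *Let $\Sigma$ be a compact subset of $\{x\in\mathbb R^6\mid |w|=1\}$ whose sections at fixed $w$ are convex or empty. There is a smooth body $\mathbf X$ with $\mathbf X\cap\{|w|=1\}=\Sigma$.*

*Proof.* The convex hull $C$ of $\Sigma\cup\{0\}$ is compact. Since the unit ball is strictly convex and the sections of $\Sigma$ are convex, $C\cap\{|w|=1\}=\Sigma$.

Choose a smooth convex function $\chi\ge0$ that vanishes exactly on $(-\infty,0]$ and has bounded derivatives of every positive order. Let $(\nu_i)$ be dense in the unit sphere of $\mathbb R^6$, and put
$$f(x)=\sum_{i\ge1}2^{-i}\chi\Big(\langle\nu_i,x\rangle-\max_{x'\in C}\langle\nu_i,x'\rangle\Big).$$
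This function is smooth, convex and nonnegative, and it vanishes exactly on $C$. As $C$ is bounded and nonempty, all sublevel sets of $f$ are bounded.

Let $F(x)=|w|^2-1+f(x)$ and $\mathbf X=\{F\le0\}$. Since $F$ is convex and $F(0)=-1$, its gradient does not vanish on $\{F=0\}$. Hence $\mathbf X$ is a smooth body. For $|w|=1$, the inequality $F\le0$ means $x\in C$. ∎

3.1. **Analytic sets and a thin Cantor set.** Put $d_0=1$ and $d_j=\exp(-\exp(4^j))$ for $j\ge1$. Since $d_j<d_{j-1}/2$, the map
$$\beta\mapsto1+\sum_{j\ge1}\beta_j(d_{j-1}-d_j)$$
is an increasing homeomorphism from $\{0,1\}^{\mathbb N}$, ordered lexicographically, onto a set $\mathcal C\subseteq[1,2]$. For each $j$, the set $\mathcal C$ is covered by $2^j$ disjoint closed subintervals of $[1,2]$ of length $d_j$, the first of which starts at $1$.

The next lemma is a form of the classical Lusin–Sierpiński representation of analytic sets by orderings; see Kechris (1995).

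**Lemma 3.2.** *For every analytic $S\subseteq[0,1]$ there is a compact $K\subseteq[0,1]\times\mathcal C$ whose section $K(s)$ contains an infinite strictly decreasing sequence if and only if $s\in S$.*

*Proof.* If $S$ is empty, take $K=\emptyset$. Otherwise, identify $\mathcal C$ with $\{0,1\}^{\mathbb N}$. The set $\mathcal N$ of sequences with infinitely many zeros is homeomorphic to $\mathbb N^{\mathbb N}$, so there is a continuous surjection $f:\mathcal N\to S$. Write $\alpha^{(j)}=(\alpha_1,\dots,\alpha_j,1,1,\dots)$, and let $K$ be the closure of
$$\{(f(\alpha),\alpha^{(j)})\mid\alpha\in\mathcal N,\ j\ge1\}.$$
If $s=f(\alpha)$, the points $\alpha^{(j)}$ with $\alpha_j=0$ form a strictly decreasing sequence in $K(s)$.

Conversely, let $\beta\in K(s)$ be the limit of a strictly decreasing sequence in $K(s)$. A sequence that is eventually $1$ is the largest point of one of its neighborhoods, so $\beta\in\mathcal N$. Write $(s,\beta)$ as a limit of points $(f(\alpha),\alpha^{(j)})$. Since $\beta$ has infinitely many zeros, $j\to\infty$ along this sequence, and hence $\alpha\to\beta$. Therefore $s=f(\beta)\in S$. ∎

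3.2. **The state constraint.** Fix a profile $\gamma$ with values in $[1,2)\cup\{3\}$. Let $(q_k)_{k\ge1}$ be an enumeration of the rationals in $(1,3)$, chosen independently of $\gamma$.

We divide $[1,2)$ into blocks. At the start of block $k$, the coordinate $z$ is pinned to $1$. It will be able to lift off with an $L^p$ control when $\gamma(s,p)<q_k$, and not otherwise. Later in the block it meets an obstacle with a corner whose size is proportional to $(q_k-c)_+$. An impulse can turn this corner, whereas a $C^1$ function must have lifted off beforehand.

*Conditions for $p=1$.* By (G2), Lemma 3.2 applies to $\{s\mid\gamma(s,1)<q_k\}$. Call the resulting compact set $K_k$.

*Conditions for $p>1$.* For each rational $\kappa\in(1,3)$, use (G3) to write $\{p>1,\ \gamma<\kappa\}$ as a union of a sequence of compact sets, possibly empty. Listing all these sets with their levels gives pairs $(C_j,\kappa_j)_{j\ge1}$, with $C_j\subseteq[0,1]\times(1,\infty]$, such that
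$$\begin{gathered}\gamma<\kappa_j\ \text{ on }C_j,\\ p>1,\ \gamma(s,p)<b\le3\ \Longrightarrow\ (s,p)\in C_j\text{ and }\kappa_j<b\text{ for some }j.\end{gathered}\tag{5}$$
Define
$$\theta_{kj}(s)=\min\{1/p\mid(s,p)\in C_j\}$$
if $\kappa_j<q_k$ and this set is nonempty, and $\theta_{kj}(s)=2$ otherwise. The function $\theta_{kj}$ takes values in $[0,1)\cup\{2\}$. It is lsc because $C_j$ is compact.

For $\theta\in[0,2]$ and $0<\rho\le1/4$, put
$$\omega_\theta(\rho)=\frac{\rho^{2-\theta}}{\log(1/\rho)},\qquad\text{so that}\qquad\frac{\omega_\theta}{\omega_\theta'}(\rho)=\frac{\rho}{2-\theta+1/\log(1/\rho)}.$$
This quotient is positive, continuous, and increasing in $\theta$.

*One block.* Let $e_j=1-2^{-j}$ for $j\ge1$. For $r\in[0,4]$, define
$$\lambda_k(s,r)=\begin{cases}(\omega_\theta/\omega_\theta')(r-e_j),\ \text{ with }\theta=\theta_{kj}(s),& r\in(e_j,e_{j+1}),\\[2pt] r-\max\big((\{1\}\cup K_k(s))\cap[1,r]\big),& r\in(1,3),\\[2pt] 0,&\text{otherwise.}\end{cases}$$
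The maximum is upper semicontinuous in $(s,r)$ because $K_k$ is compact. Thus $\lambda_k$ is nonnegative, lsc on each of the open strips above, and zero off them. It is therefore lsc everywhere.

The obstacle is
$$\varphi(r)=\tfrac1{16}(r-3)_+(4-r)^2,\qquad r\in[0,4].$$
It satisfies
$$0\le\varphi\le\tfrac1{16},\qquad\varphi'(3^+)=\tfrac1{16},\qquad\varphi'(4)=0,\qquad|\varphi''|\le\tfrac14\ \text{ on }(3,4).\tag{6}$$

*All blocks.* Let $t_k=2-2^{1-k}$ and $\ell_k=2^{-k-2}$, so that $t_1=1$ and $t_{k+1}=t_k+4\ell_k$. For $t=t_k+\ell_kr$ with $r\in[0,4)$, set
$$\Lambda(s,t)=\ell_k\lambda_k(s,r),\qquad\psi(t,c)=\ell_k^2(q_k-c)_+\varphi(r).$$
Set $\Lambda=\psi=0$ for $t\in[0,1)\cup\{2\}$, and let $O=\bigcup_k(t_k,t_k+\ell_k/2)$. Define $\Gamma(s,t)$ as the set of $(Z,v,c)\in[0,1]\times[-1,1]\times[1,2]$ such that
$$\Lambda(s,t)\,v_+\le Z,\qquad\psi(t,c)\le Z,\qquad Z=0\ \text{ if }t\in O.\tag{7}$$
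Each $\Gamma(s,t)$ is convex. The graph of $\Gamma$ is compact, since $\Lambda$ is nonnegative and lsc, $\psi$ is continuous and $O$ is open. The map $(s,t)\mapsto w(s,t)$ is continuous and injective on $[0,1]\times[0,2]$. So Lemma 3.1 applies to
$$\Sigma=\{(w(s,t),1+Z,v,c)\mid s\in[0,1],\ t\in[0,2],\ (Z,v,c)\in\Gamma(s,t)\}.$$
We take $\mathbf X$ to be the resulting smooth body. For an arc from $\xi_s$, and with $Z=z-1$, the constraint $x(t)\in\mathbf X$ says exactly that $(Z(t),v(t),c(t))\in\Gamma(s,t)$.

## 4. PROOF OF MAIN RESULTS

We first prove three lemmas about this construction. On block $k$ we write $Z(t_k+\ell_kr)=\ell_k^2\zeta(r)$. When $v=\dot Z$, the sign condition on $Z$ and the first and third conditions in (7) become
$$\zeta\ge0,\qquad\zeta=0\ \text{ on }[0,\tfrac12],\qquad\lambda_k(s,\cdot)\,\zeta'\le\zeta\ \text{ a.e.}\tag{8}$$
Suppose that $1\le a<a'\le3$ and that $(a,a')$ does not meet $K_k(s)$. Then $\lambda_k(s,r)\ge r-a$ on $(a,a')$. So every Lipschitz solution of (8) satisfies $(r-a)\zeta'\le\zeta$ a.e. there, which means that
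$$r\mapsto\frac{\zeta(r)}{r-a}\quad\text{is nonincreasing on }(a,a'].\tag{9}$$

The first lemma uses quotients of this kind, as in Nagumo's uniqueness criterion for differential equations.

**Lemma 4.1.** *If $\gamma(s,p)\ge q_k$, every $\zeta\in W^{2,p}(0,4)$ satisfying (8) vanishes on $[0,3]$.*

*Proof. Step 1: the interval $[0,1]$.* Suppose that $\zeta=0$ on $[0,e_j]$, which is true for $j=1$. Let $\theta=\theta_{kj}(s)$. We claim that $\theta>1/p$. Otherwise $\kappa_j<q_k$, $(s,1/\theta)\in C_j$ and $p\le1/\theta$. Then (G1) and (5) give $\gamma(s,p)\le\gamma(s,1/\theta)<q_k$, a contradiction.

Since $\zeta(e_j)=\zeta'(e_j)=0$, Hölder's inequality gives $\zeta(e_j+\rho)=O(\rho^{2-1/p})$. Hence
$$\frac{\zeta(e_j+\rho)}{\omega_\theta(\rho)}=O\big(\rho^{\theta-1/p}\log(1/\rho)\big)\to0\qquad\text{as }\rho\downarrow0.$$
By (8), this quotient is nonnegative and nonincreasing for $0<\rho<e_{j+1}-e_j$. It is therefore zero. By induction and continuity, $\zeta=0$ on $[0,1]$.

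*Step 2: the interval $[1,3]$ when $p=1$.* Let $a\in[1,3]$ be maximal such that $\zeta=0$ on $[0,a]$, and suppose that $a<3$. The set $K_k(s)$ contains no infinite strictly decreasing sequence, so it misses some interval $(a,a')$ with $a<a'\le3$. The quotient in (9) tends to $\zeta'(a)=0$ as $r\downarrow a$. Thus $\zeta=0$ on $[a,a']$, contradicting maximality.

*Step 3: the interval $[1,3]$ when $p>1$.* Now $\zeta'$ is Hölder continuous with exponent $\alpha=1-1/p$. So there is $M>0$ with
$$\zeta(r+h)\le\zeta(r+h)+\zeta(r-h)\le2\zeta(r)+Mh^{1+\alpha},\qquad r\in[1,2],\ h\in[0,1].$$
Fix $j$ and put $N=2^j$. Let $1=a_1<\dots<a_N$ be the left endpoints of the intervals of length $d_j$ that cover $\mathcal C$, and put $a_{N+1}=3$. We claim that
$$2d_j\le h\le1,\quad\zeta(a_i)\le h^2\quad\Longrightarrow\quad\zeta\le4(M+2)h^\alpha\ \text{ on }[a_i,a_{i+1}].\tag{10}$$
Indeed, $\zeta\le(M+2)h^{1+\alpha}$ on $[a_i,a_i+h]$. For $a_i+h<r\le a_{i+1}$, apply (9) with $a=a_i+d_j$ to get
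$$\zeta(r)\le\frac{2\,\zeta(a_i+h)}{h-d_j}\le4(M+2)h^\alpha.$$

Put $h_i=(2d_j)^{(\alpha/4)^{i-1}}$, which increases with $i$. We have
$$\log(1/h_{N+1})=(\alpha/4)^{2^j}\big(\exp(4^j)-\log2\big)\to+\infty\qquad\text{as }j\to\infty.$$
For large $j$ it follows that $4(M+2)h_i^\alpha\le h_i^{\alpha/2}=h_{i+1}^2$ for all $i\le N$. Starting from $\zeta(a_1)=0$ and applying (10) repeatedly, we obtain $\zeta\le h_{N+1}^2$ on $[1,3]$. Now let $j\to\infty$. ∎

For the converse we use the smoothed ramp
$$m_\delta(\rho)=\frac1\delta\int_{\rho-\delta}^{\rho}y_+\,dy,\qquad\delta>0.$$
It vanishes for $\rho\le0$ and has $m_\delta''=\delta^{-1}\mathbf 1_{(0,\delta)}$. Consequently
$$0\le m_\delta'\le1,\qquad0\le\rho_+-m_\delta(\rho)\le\frac\delta2,\qquad m_\delta(\rho)-\rho\,m_\delta'(\rho)\ge-\frac\delta2.\tag{11}$$

**Lemma 4.2.** *Let $\gamma(s,p)<b<2$. For each $k$ with $q_k>b$ there is $\sigma_k\in W^{2,p}(0,4)$ that satisfies (8), has $\sigma_k''$ bounded below, and equals $(4-r)^2(2r-5)$ on $[3,4]$. If $p>1$, the same function serves for all these $k$.*

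*Proof.* It suffices to find $r_*\le3$ and a nonzero convex $\eta\in W^{2,p}(0,r_*)$ that satisfies (8) on $[0,r_*]$. Such an $\eta$ is nondecreasing. Choose a smooth nonincreasing function $\chi$ that equals $1$ up to a point where $\eta>0$ and vanishes from some point before $r_*$ onward. Put $\sigma(r)=\int_0^r\chi\eta'$, with the integrand extended by zero. On $[0,r_*]$ we have
$$\sigma\ge\chi\eta\ge\lambda_k\chi\eta'=\lambda_k\sigma',\qquad\sigma''\ge\chi'\eta'.$$
Near and beyond $r_*$, the function $\sigma$ is a positive constant. Divide by this constant, and replace $\sigma$ on $[3,4]$ by the stated cubic. The cubic has value $1$ and derivative $0$ at $r=3$, and $\lambda_k=0$ on $[3,4]$, so the result has all the required properties.

*Case $p>1$.* By (5), choose $j$ with $(s,p)\in C_j$ and $\kappa_j<b$. The number $\theta=\theta_{kj}(s)\le1/p$ is the same for all $k$ with $q_k>b$. The derivative
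$$\omega_\theta'(\rho)=\rho^{1-\theta}\left(\frac{2-\theta}{\log(1/\rho)}+\frac1{\log^2(1/\rho)}\right)$$
is increasing and tends to $0$ as $\rho\downarrow0$. Moreover, $\omega_\theta''=O(\rho^{-\theta}/\log(1/\rho))$, which belongs to $L^p(0,1/4)$ because $\theta\le1/p$ and $p>1$. Take $r_*=e_{j+1}$, with $\eta=0$ on $[0,e_j]$ and $\eta(r)=\omega_\theta(r-e_j)$ on $(e_j,r_*]$. This choice does not depend on $k$.

*Case $p=1$.* Since $\gamma(s,1)<q_k$, there are points $r_1>r_2>\cdots$ in $K_k(s)$. Choose a nonincreasing sequence with $0<\delta_i\le(r_i-r_{i+1})/2$. Take $r_*=3$ and
$$\eta(r)=\sum_{i\ge1}2^{-i}m_{\delta_i}(r-r_i).$$
This function is nonzero and convex, belongs to $W^{2,1}$, and vanishes for $r\le\inf_ir_i$.

For $\inf_ir_i<r<3$, let $j$ be the least index with $r_j\le r$. Then $\lambda_k(s,r)\le r-r_j$, and the terms with $i<j$ vanish near $r$. For $i\ge j$, (11) gives
$$m_{\delta_i}(r-r_i)-(r-r_j)\,m_{\delta_i}'(r-r_i)\ge-\frac{\delta_i}2+(r_j-r_i)\,m_{\delta_i}'(r-r_i).$$
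The last derivative is nonnegative, and it equals $1$ for $i=j+1$ because $r-r_{j+1}\ge\delta_{j+1}$. Summing, we get
$$\eta(r)-\lambda_k(s,r)\eta'(r)\ge2^{-j-1}(r_j-r_{j+1})-2^{-j}\delta_j\ge0.\qquad∎$$

It remains to control the cost exactly. Call a pair $(Z,c)$ of Lipschitz functions on $[0,2]$ *$s$-admissible* if
$$c(0)=2,\qquad-1\le\dot c\le0\ \text{ a.e.},\qquad(Z,\dot Z,c)(t)\in\Gamma(s,t)\ \text{ a.e.}$$
Such a pair has $Z(2)=0$, because $O$ accumulates at $2$. Define
$$E(Z,c)=3+\int_0^2\Big(Z+\tfrac12Z^2+\tfrac12\dot Z^2+\tfrac12c^2\Big)dt+\tfrac12c(2)^2.$$
Impulses act only on $v$. So every feasible arc from $\xi_s$, ordinary or extended, gives an $s$-admissible pair, and its cost is
$$E(Z,c)+\tfrac12v(2^+)^2,\tag{12}$$
where $v(2^+)=v(2)$ for an ordinary arc.

For $b\in[1,2]$, put
$$Z_b(t)=\psi(t,b),\qquad c_b(t)=\max\{2-t,b\},\qquad\Phi(b)=E(Z_b,c_b).$$
The pair $(Z_b,c_b)$ is $s$-admissible for every $s$, since $c_b=b$ on $[1,2]$ and $\Lambda=0$ on the support of the obstacle. The function $\Phi$ does not depend on $\gamma$ or $s$, and it is continuous by dominated convergence.

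**Lemma 4.3.** *If $(Z,c)$ is $s$-admissible and $1\le b\le c(2)$, then*
$$E(Z,c)\ge\Phi(b)+\tfrac12\big(c(2)^2-b^2\big).$$

*Proof.* The conditions on $c$ give $\Delta:=c-c_b\ge0$. Since $c_b\ge1$, we have $\frac12c^2-\frac12c_b^2\ge\Delta$. Writing $H(Z)=Z+\frac12Z^2+\frac12\dot Z^2$, it therefore suffices to prove that
$$\int_0^2\big(H(Z)-H(Z_b)\big)\,dt\ge-\int_0^2\Delta\,dt.\tag{13}$$
On $[0,1]$ we have $H(Z)\ge0=H(Z_b)$.

On block $k$, let $h=(q_k-b)_+\in[0,2]$ and $D=\zeta-h\varphi$. Convexity and an integration by parts on $[3,4]$ give
$$\begin{aligned}\ell_k^{-3}\int_{t_k}^{t_{k+1}}\big(H(Z)-H(Z_b)\big)\,dt&\ge\int_0^4\big[(1+\ell_k^2h\varphi)D+h\varphi'D'\big]dr\\&=\int_0^3\zeta\,dr-\frac h{16}\zeta(3)+\int_3^4(1+\ell_k^2h\varphi-h\varphi'')D\,dr.\end{aligned}$$
By (9) with $(a,a')=(2,3)$, we have $\zeta(r)\ge(r-2)\zeta(3)$ on $[2,3]$. Thus $\int_0^3\zeta\ge\zeta(3)/2$, and the first two terms have nonnegative sum.

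By (6), the weight in the last integral lies in $[0,2]$. The obstacle condition gives
$$D\ge\big[(q_k-c)_+-(q_k-b)_+\big]\varphi\ge-\Delta/16.$$
Block $k$ therefore contributes at least $-\frac18\ell_k^2\int_{t_k}^{t_{k+1}}\Delta\,dt$ to the left side of (13). Summing over $k$ proves (13). ∎

4.1. **Proof of Proposition 2.1.** Condition (G1) follows from the inclusions between the spaces $L^p(0,T)$.

Let $J(\xi,u)$ be the cost (1) if $u$ is feasible from $\xi$, and $+\infty$ otherwise. Convergence of $(\xi,u)$ in $\mathbb R^n\times L^1$ implies uniform convergence of the trajectories, and almost everywhere convergence of the controls along a subsequence. So $J$ is lsc by Fatou's lemma. Being convex, it is also weakly lsc. The set $\{\vartheta_1<b\}$ is the projection of the Borel set $\{J<b\}$, and is thus analytic.

For $p>1$, use normalized Lebesgue measure, so that $\|u\|_p$ is nondecreasing in $p$. The set $\{(\xi,p)\mid p>1,\ \vartheta_p(\xi)<b\}$ is the union over $N\ge1$ of the sets
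$$\Big\{(\xi,p)\ \Big|\ |\xi|\le N,\ p\ge1+\tfrac1N,\ \ \exists u:\ \|u\|_p\le N,\ J(\xi,u)\le b-\tfrac1N\Big\}.$$
Each of these is compact. To see this, let $(\xi^i,p_i)\to(\xi,p)$ with corresponding controls $u^i$. A subsequence of $(u^i)$ converges weakly in $L^{1+1/N}$ to some $u$, and $J(\xi,u)\le b-1/N$. For $1\le p'<p$ we eventually have $\|u^i\|_{p'}\le N$, so $\|u\|_{p'}\le N$. Letting $p'\uparrow p$ gives $\|u\|_p\le N$.

Finally,
$$\{\vartheta_p-\vartheta^{**}<a\}=\bigcup_{b\in\mathbb Q}\big(\{\vartheta_p<a+b\}\cap\{\vartheta^{**}>b\}\big),$$
and each set $\{\vartheta^{**}>b\}$ is open. Taking preimages under $s\mapsto\xi_s$ gives (G2) and (G3). ∎

4.2. **Proof of Theorem 2.1.** The second statement implies the first by Proposition 2.1.

Conversely, let $G$ be a profile. Put $\gamma=\Phi^{-1}(\Phi(1)+G)$ where $G$ is finite, and $\gamma=3$ elsewhere. Since $\Phi(2)-\Phi(1)>1$, the values of $\gamma$ lie in $[1,2)\cup\{3\}$. The function $\gamma$ is nondecreasing in $p$, and each set $\{\gamma<a\}$ is either the whole space or a set $\{G<a'\}$. So $\gamma$ is a profile, and Theorem 2.2 provides the required body. ∎

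4.3. **Proof of Theorem 2.2.** Applying Lemma 4.3 to $(Z_{b'},c_{b'})$ gives $\Phi(b')-\Phi(b)\ge\frac12(b'^2-b^2)$ for $1\le b\le b'\le2$. This proves the assertions about $\Phi$. Let $\mathbf X$ be the body of Section 3.2, fix $(s,p)$, and write $\gamma=\gamma(s,p)$.

*Step 1: $\vartheta_p(\xi_s)\ge\Phi(\gamma)$.* Consider a feasible arc with $u\in L^p$, and a block with $q_k\le\gamma$. By Lemma 4.1, $\zeta(3)=\zeta'(3)=0$. Divide the obstacle inequality
$$\zeta(r)\ge\big(q_k-c(t_k+\ell_kr)\big)_+\varphi(r)$$
by $r-3$ and let $r\downarrow3$. This gives
$$c(t_k+3\ell_k)\ge q_k.$$
If $\gamma=3$, choosing $q_k>2$ contradicts $c\le2$, so there is no feasible arc. If $1<\gamma<2$, choose indices $k\to\infty$ with $q_k\uparrow\gamma$ to obtain $c(2)\ge\gamma$. If $\gamma=1$, this inequality is part of the state constraint. Lemma 4.3 and (12) now give the bound.

*Step 2: $\vartheta_p(\xi_s)\le\Phi(\gamma)$.* We may assume that $\gamma<2$. Fix $b\in(\gamma,2)$ and $\delta>0$, and put
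$$\varphi_\varepsilon(r)=\tfrac1{16}m_\varepsilon(r-3)(4-r)^2.$$
This function belongs to $W^{2,\infty}(0,4)$, vanishes on $[0,3]$, and tends to $\varphi$ in $W^{1,2}$ as $\varepsilon\downarrow0$. Differentiation and (11) give
$$\varphi_\varepsilon''\ge-\tfrac14,\qquad|\varphi_\varepsilon'|\le\tfrac18,\qquad0\le\varphi-\varphi_\varepsilon\le\tfrac\varepsilon{32}(4-r)^2.$$
For $q_k\le b$, set $\zeta_k=0$. For $q_k>b$, take $\sigma_k$ from Lemma 4.2 and set
$$\zeta_k=(q_k-b)\,(\varepsilon_k\sigma_k+\varphi_{\varepsilon_k}).$$
Each $\zeta_k$ satisfies (8), and vanishes with its derivative at $0$ and $4$. Since $\sigma_k\ge(4-r)^2$ on $[3,4]$, we also have $\zeta_k\ge(q_k-b)_+\varphi$. As $q_k-b<2$, we can choose $\varepsilon_k>0$ so small that
$$\zeta_k''\ge-1,\qquad|\zeta_k|\le1,\qquad|\zeta_k'|\le1,\qquad\|\zeta_k-(q_k-b)_+\varphi\|_{W^{1,2}}\le\delta.$$
When $p>1$, both $\sigma_k=\sigma$ and $\varepsilon_k=\varepsilon$ can be taken independent of $k$.

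On block $k$, define $Z=\ell_k^2\zeta_k(r)$ and $u_1=\zeta_k''(r)$. Set both equal to zero outside the blocks. We check that $u_1\in L^p$.

- For $p=1$, the relations $\int_0^4\zeta_k''=0$ and $\zeta_k''\ge-1$ give $\int_0^2|u_1|\le8\sum_k\ell_k<\infty$.
- For $p>1$, every $|\zeta_k''|$ is bounded by the single $L^p$ function $2|\varepsilon\sigma''+\varphi_\varepsilon''|$, and $\sum_k\ell_k<\infty$.

Thus $Z\in W^{2,p}(0,2)$, with $\ddot Z=u_1\ge-1$ and $\dot Z(2)=0$. The arc $(w(s,\cdot),1+Z,\dot Z,c_b)$ is feasible and has cost $E(Z,c_b)$. As $\delta\downarrow0$, we have $Z\to Z_b$ in $W^{1,2}$, so $\vartheta_p(\xi_s)\le\Phi(b)$. Now let $b\downarrow\gamma$.

*Step 3: $\vartheta^{\rm ext}(\xi_s)=\Phi(1)$.* Lemma 4.3 with $b=1$ and (12) give the lower bound.

Let $\bar v$ be the right derivative of $Z_1$, with $\bar v(2)=\bar v(2^+)=0$. It is continuous except for upward jumps of sizes $(q_k-1)\ell_k/16$, which are summable. The rest of its derivative is a function bounded in absolute value by $1/2$. Hence $\bar x=(w(s,\cdot),1+Z_1,\bar v,c_1)$ is feasible for the extended problem, and its cost is $\Phi(1)$.

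*Step 4: $\vartheta^{**}(\xi_s)=\Phi(1)$.* Let $x^i$ be feasible arcs whose initial states tend to $\xi_s$. Since $\mathbf X$ is compact, the components $w^i,z^i,c^i$ are uniformly Lipschitz and the $v^i$ are uniformly bounded. From any subsequence we can extract another along which the former converge uniformly and the latter weakly in $L^2$.

The limit lies in $\mathbf X$ almost everywhere, because $\mathbf X$ is closed and convex. It therefore gives an $s$-admissible pair $(Z,c)$. Dropping the terminal term in $v^i$ and using weak lower semicontinuity, the lower limit of the costs is at least $E(Z,c)\ge\Phi(1)$. Thus $\vartheta^{**}(\xi_s)\ge\Phi(1)$.

For the opposite inequality, extend $\bar x$ by $\xi_s$ to negative times. Let $x^\delta$ be obtained from $\bar x$ by replacing its components $z$ and $v$ with their averages over $[t-\delta,t]$. This is a trajectory of (2) from $\xi_s$, with bounded control
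$$u_1(t)=\frac{\bar v(t)-\bar v(t-\delta)}{\delta}\ge-\frac12,\qquad u_2=\dot c_1.$$
The components $w$ and $c$ are Lipschitz, so $x^\delta$ is uniformly within $O(\delta)$ of the average of the whole arc $\bar x$. That average lies in $\mathbf X$.

Fix $\varepsilon\in(0,1)$. Since $0\in\operatorname{int}(\mathbf X)$ and $0\in\mathbf U$, the arc $(1-\varepsilon)x^\delta$ is feasible for small $\delta$. As $\delta\downarrow0$, we have $x^\delta\to\bar x$ in $L^2$ and at $t=2$. Therefore
$$\vartheta((1-\varepsilon)\xi_s)\le(1-\varepsilon)^2\Phi(1).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

4.4. **Proof of Corollary 2.1.** Every subinterval of $(1,\infty]$ is $\sigma$-compact, so $G(s,p)=g(p)$ is a profile. Take the body $\mathbf X$ obtained in Section 4.2. Set $L(x,\dot x)=\frac12|x|^2$ if $x\in\mathbf X$ and $\dot x-Ax\in B\mathbf U$, and $L=+\infty$ otherwise. This function is convex and lsc. Since $B$ is injective, a trajectory lies in $W^{1,p}$ exactly when its control lies in $L^p$. The infimum is therefore $\vartheta_p(\xi_0)=\Phi(1)+g(p)$. ∎

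4.5. **Proof of Corollary 2.2.** Let $S\subseteq[0,1]$ be analytic and not Borel. Put $G(s,p)=0$ if $p=1$ and $s\in S$, and $G(s,p)=1$ otherwise. This is a profile. For the body obtained in Section 4.2, $\vartheta(\xi_s)$ equals $\Phi(1)$ on $S$ and $\Phi(1)+1$ off $S$, so it is finite and not Borel in $s$.

If (4) held, then $[0,1]\setminus S$ would be the projection of the Borel set
$$\{(s,y)\in[0,1]\times\mathcal Y\mid\mathcal D(\xi_s,y)>\Phi(1)\}.$$
It would be analytic, and $S$ would be Borel by Lemma 1.1, a contradiction. ∎

## 5. CONCLUSIONS AND FUTURE WORK

Along a curve of boundary states, the gap of a constrained LQ problem can be any profile whose finite values are bounded. Convexity, time invariance, smoothness of the state constraint and the interiority hypotheses impose no further restriction, even with a single impulse direction. In particular, the restriction to the relative interior in the conjugacy formula for $\vartheta$ cannot be removed, in general, by passing to another dual problem with Borel data.

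Several questions remain open. Our bodies are $C^\infty$, and we do not know which profiles occur for polyhedral or convex semialgebraic constraints. The construction uses $R=0$. When $R\succ0$, finite cost forces $u\in L^2$, and one may ask which profiles occur for $p>2$. Finally, we have not determined the least possible state dimension, and we have not studied the boundary behavior of the dual value function.
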